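\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\DC}{D_{\mathcal{C}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Frank-Wolfe and Shapley-Folkman without the bidual:\\
a short proof for nonconvex separable problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a sum of nonconvex functions whose variables are coupled by linear inequalities. Dubois-Taine and d'Aspremont showed that $K$ Frank-Wolfe iterations, followed by a Carath\'eodory reduction, produce a point that meets the Shapley-Folkman duality gap bound up to an error $O(1/\sqrt K)$. We give a short, self-contained proof of their theorem, for the same algorithm and both of its stepsize rules. The proof rests on one inequality, obtained by rescaling the definition of the dual value. It uses no strong duality, no solution of the convex relaxation, no extreme points and no general convergence theorem. It also divides the error term by $\sqrt2$.
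\end{abstract}

\section{Introduction}

This note concerns the problem
\begin{equation}
\tag{P}\label{eq:P}
\begin{aligned}
\text{minimize}\quad & f(x):=\sum_{i=1}^n f_i(x_i)\\
\text{subject to}\quad & Ax:=\sum_{i=1}^n A_ix_i\le b,\\
& x\in X:=X_1\times\dots\times X_n,
\end{aligned}
\end{equation}
where $X_i\subset\R^{d_i}$, $A_i\in\R^{m\times d_i}$ and $b\in\R^m$. The functions $f_i$ may be nonconvex.

\begin{assumption}\label{ass}
Each $f_i$ is proper and lower semicontinuous, with compact domain $X_i=\dom f_i$. The dual value $v^*$, defined in~\eqref{eq:dual} below, is finite.
\end{assumption}

\subsection{Motivation}
Problem~\eqref{eq:P} models many agents sharing a few resources, such as power plants that must jointly meet a demand~\cite{BLSP}. Its Lagrange dual splits over the agents and is often tractable. An operator needs a decision for every agent, however, so the dual value has to be turned into a primal point of comparable cost.

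\subsection{Background}\label{sec:background}
For convex domains, the Shapley-Folkman theorem~\cite{Starr} bounds the duality gap of~\eqref{eq:P} by $(m+1)\max_i\rho(f_i)$, where $\rho$ measures nonconvexity~\cite{AE}. The main theorem of Dubois-Taine and d'Aspremont~\cite[Theorem~3.2]{DA} makes this bound constructive. They run the Frank-Wolfe algorithm and trim the convex combination that it returns. Their proof has five ingredients (we use the numbering of the arXiv version).
\begin{enumerate}
\item[(i)] Strong duality is assumed between the dual and the bidual, which is the convex relaxation of~\eqref{eq:P}.
\item[(ii)] A solution of the bidual shows that an auxiliary least-squares problem has value zero (their Lemma~3.3).
\item[(iii)] The Frank-Wolfe rate for that problem is quoted from the literature, once for each stepsize rule, with a remark that it survives the nonconvexity of the feasible set (their Theorem~3.1).
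\item[(iv)] A study of extreme points, based on the closedness of the convex hull of an epigraph, leads back from the convex envelopes to the $f_i$ (their Lemmas~3.1 and~A.1).
\item[(v)] A Carath\'eodory reduction leaves at most $m+1$ blocks with a nontrivial convex combination (their Theorem~2.3 and Proposition~3.1).
\end{enumerate}

\subsection{Roadmap and contributions}
Ingredients (i) and (ii) produce a single point that is at least as good as the target $(v^*,b)$ in every nonnegative direction. The algorithm looks in only one direction at a time, so the point may depend on the direction. This weaker statement is essentially the definition of $v^*$, and it involves the original functions only.

Section~\ref{sec:prelim} proves the weaker statement in one display (Lemma~\ref{lem:key}), which removes (i) and (ii). It also recalls the reduction in (v), which is classical and which we keep. In Section~\ref{sec:solve}, expanding a square replaces (iii) for both stepsize rules at once. The main result, Theorem~\ref{thm:main}, follows with the constant $\sqrt2$ in place of $2$. Ingredient (iv) serves only to show that the oracle of the algorithm has an admissible answer, and Appendix~\ref{app} checks this directly by compactness. No result from the literature is used in any proof.

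\subsection{Related work}
The algorithm and the theorem are due to~\cite{DA}. Our contribution is the shorter route, and its tools are old. Approaching a convex set through one halfspace condition per step is Blackwell's idea~\cite{Blackwell}. A similar computation underlies Dantzig's analysis of von Neumann's algorithm~\cite{Dantzig}; see~\cite{FGS} for related methods and their link with Frank-Wolfe. Testing a target value through one aggregated inequality is familiar from fractional packing~\cite{PST}, and comparison with the step $2/(k+2)$ is standard~\cite{Jaggi}. The lifting used for trimming appears in Zhou's proof of the Shapley-Folkman theorem~\cite{Zhou}. Counting the points in each block is as in Bi and Tang~\cite{BT}.

Other constructive results concern different algorithms. Udell and Boyd~\cite{UB} minimize a random linear function over the solution set of the bidual. Dubois-Taine, Pfeiffer, Oudjane, Seguret and Bach~\cite{DPOSB} do not need to know $v^*$ and make fewer oracle calls. They too treat nonconvex problems through the bidual, under strong duality. Maggiar and Candogan~\cite{MC} start from a solution of the convex relaxation of an $M$-convex problem and leave at most $m$ fractional blocks. Primal averaging in the dual subgradient method~\cite{NO} also has an elementary analysis, but its feasibility bounds depend on the size of the multipliers. Finally, Dey and Xu~\cite{DX} give a geometric proof of the Shapley-Folkman theorem itself.

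\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, and inequalities between vectors hold coordinatewise. We write $z_+$ for the positive part of a vector $z$ and set $\norm{z}_+=\norm{z_+}$. Note that $z\le z'$ implies $\norm{z}_+\le\norm{z'}$.

The biconjugate $f_i^{**}$ is the supremum of the affine minorants of $f_i$. It is needed to state the algorithm of~\cite{DA}, but the proof of the main result uses only $f_i^{**}\le f_i$. We call $y\in X$ a \emph{contact point} if $f_i(y_i)=f_i^{**}(y_i)$ for all $i$. The nonconvexity of $f_i$ is
\[
\rho(f_i)=\sup\Big\{f_i\Big(\sum_j\mu_j\xi_j\Big)-\sum_j\mu_jf_i(\xi_j)\Big\}\ge0,
\]
where the supremum runs over finite convex combinations of points $\xi_j\in X_i$.

\subsection{The dual value}
The dual function and the dual value of~\eqref{eq:P} are
\begin{equation}\label{eq:dual}
\Psi(\lambda)=\inf_{x\in X}\big\{f(x)+\lambda^\top(Ax-b)\big\},
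\qquad v^*=\sup_{\lambda\ge0}\Psi(\lambda).
\end{equation}
We collect the objective and the constraints in vectors of $\R^{1+m}$ by setting
\[
F(x)=(f(x),Ax),\qquad z^*=(v^*,b).
\]
The following lemma is all that we need to know about $v^*$.

\begin{lem}\label{lem:key}
If $r\ge0$ and $y$ minimizes $r^\top F$ over $X$, then $r^\top F(y)\le r^\top z^*$.
\end{lem}

\begin{proof}
Write $r=(\alpha,g)\in\R\times\R^m$ and let $\epsilon>0$. A sum of two infima is at most the infimum of the sum, so
\begin{align*}
r^\top(F(y)-z^*)+\epsilon\big(\min_X f-v^*\big)
&\le\inf_{x\in X}\big\{(\alpha+\epsilon)(f(x)-v^*)+g^\top(Ax-b)\big\}\\
&=(\alpha+\epsilon)\Big(\Psi\Big(\frac{g}{\alpha+\epsilon}\Big)-v^*\Big)\le0 .
\end{align*}
Both $\min_Xf$ and $v^*$ are finite by Assumption~\ref{ass}. Let $\epsilon\to0$.
\end{proof}

\subsection{Carath\'eodory reduction}
Algorithm~\ref{alg:trim} is~\cite[Algorithm~1]{DA}, written without its matrix bookkeeping. The random vector serves only to exclude $\delta=0$.

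\begin{algorithm}[ht]
\caption{Carath\'eodory reduction}\label{alg:trim}
\begin{algorithmic}[1]
\STATE Input: vectors $w_1,\dots,w_N\in\R^p$ with weights $\mu_1,\dots,\mu_N\ge0$.
\STATE Draw $u$ uniformly from the unit sphere of $\R^N$.
\WHILE{more than $p$ vectors remain}
\STATE Let $J$ index the first $p+1$ of them. Solve $\sum_{j\in J}\delta_jw_j=0$, $\sum_{j\in J}\delta_ju_j=1$.
\STATE Set $t=\min\{\mu_j/\delta_j: j\in J,\ \delta_j>0\}$, and $\mu_j\leftarrow\mu_j-t\delta_j$ for $j\in J$.
\STATE Delete one vector $w_j$ with $j\in J$ and $\mu_j=0$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:trim}
Suppose that some vector $a$ satisfies $a^\top w_j=1$ for all $j$. With probability one, Algorithm~\ref{alg:trim} ends with at most $p$ vectors, nonnegative weights, and an unchanged sum $\sum_j\mu_jw_j$.
\end{lem}

\begin{proof}
For each set of $p+1$ indices, fix a nonzero linear dependence among the corresponding $w_j$. Almost surely $u$ is orthogonal to none of these finitely many dependences, and then line~4 always has a solution. Any solution $\delta$ is nonzero and satisfies $\sum_j\delta_j=a^\top\sum_j\delta_jw_j=0$, so it has a positive entry. Hence $t$ is defined. Line~5 preserves the weighted sum, keeps the weights nonnegative and makes one of them zero.
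\end{proof}

\section{Solving the nonconvex separable problem}\label{sec:solve}

\subsection{Obtaining primal points}
Algorithm~\ref{alg:fw} is~\cite[Algorithm~2]{DA}, with the oracle answers numbered from $1$ to distinguish them from the starting point. For $\alpha_k>0$, the minimization on line~4 is also written there as $y_i^{k+1}\in\partial f_i^*(-A_i^\top g^k/\alpha_k)$. That the oracle returns contact points is the standing convention of~\cite[Section~3.1]{DA}. Lemma~\ref{lem:contact} shows that it can always be met.

\begin{algorithm}[ht]
\caption{Frank-Wolfe stage}\label{alg:fw}
\begin{algorithmic}[1]
\STATE Input: $z^*$, an integer $K\ge1$ and a contact point $y^0$. Set $z^0=F(y^0)$.
\FOR{$k=0,\dots,K-1$}
\STATE Set $(\alpha_k,g^k)=(z^k-z^*)_+$.
\STATE Choose a contact point $y^{k+1}$ such that each $y_i^{k+1}$ minimizes $\alpha_kf_i^{**}(x_i)+(g^k)^\top A_ix_i$ over $\conv X_i$.
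\STATE Set $s^k=F(y^{k+1})$ and $z^{k+1}=z^k+\eta_k(s^k-z^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $r^k=(z^k-z^*)_+$ denote the residual. The two stepsize rules of~\cite{DA} are
\begin{equation}\label{eq:steps}
\eta_k=\frac{2}{k+2}
\qquad\text{and}\qquad
\eta_k=\min\Big\{1,\frac{(r^k)^\top(z^k-s^k)}{\norm{z^k-s^k}^2}\Big\},
\end{equation}
where the second may take any value in $[0,1]$ if $s^k=z^k$. Errors are measured by the diameter $\DC$ of
\[
\C=\Big\{\Big(\sum_{i=1}^n f_i^{**}(x_i),\,Ax\Big): x_i\in\conv X_i\text{ for all }i\Big\}.
\]
All we use about this set is that it contains $F(y)$ for every contact point $y$.

\begin{prop}\label{prop:rate}
With either rule in~\eqref{eq:steps}, $z^k$ is a convex combination of $F(y^0),\dots,F(y^k)$, and
\[
\norm{r^k}^2\le\frac{2\DC^2}{k+1}\qquad\text{for }1\le k\le K.
\]
\end{prop}

\begin{proof}
Since $f_i^{**}\le f_i$ with equality at $y_i^{k+1}$, the point $y^{k+1}$ minimizes $(r^k)^\top F$ over $X$. Lemma~\ref{lem:key} gives
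\begin{equation}\label{eq:angle}
(r^k)^\top(z^k-s^k)\ \ge\ (r^k)^\top(z^k-z^*)=\norm{r^k}^2 .
\end{equation}
In particular every step lies in $[0,1]$. This proves the first claim, which in turn gives $\norm{s^k-z^k}\le\DC$.

Put $\eta=2/(k+2)$. We have $z^{k+1}-z^*\le r^k+\eta_k(s^k-z^k)$. The step $\eta_k$ either equals $\eta$ or minimizes the norm of this right-hand side over $[0,1]$. In both cases, by~\eqref{eq:angle},
\[
\norm{r^{k+1}}^2\le\norm{r^k+\eta(s^k-z^k)}^2\le(1-2\eta)\norm{r^k}^2+\eta^2\DC^2 .
\]
Using $1-2\eta\le(1-\eta)^2$ and multiplying by $(k+2)^2$, we get
\[
(k+2)^2\norm{r^{k+1}}^2\le k^2\norm{r^k}^2+4\DC^2\le2(k+2)\DC^2 .
\]
The last inequality is trivial for $k=0$ and follows from the induction hypothesis for $k\ge1$.
\end{proof}

\subsection{Trimming the combination}
Write $z^K=\sum_{k=0}^K\gamma_kF(y^k)$ with the convex weights produced by Algorithm~\ref{alg:fw}. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and set
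\[
w_{ik}=\big(f_i(y_i^k),\,A_iy_i^k,\,e_i\big)\in\R^{1+m+n},\qquad\mu_{ik}=\gamma_k .
\]
Then $\sum_{i,k}\mu_{ik}w_{ik}=(z^K,\mathbf 1_n)$. We pass these vectors, in any order, to Algorithm~\ref{alg:trim}. Those of weight zero may be omitted. The last $n$ coordinates of each vector sum to one, so Lemma~\ref{lem:trim} applies. If $I_i$ is the set of $k$ for which $w_{ik}$ survives, the final weights $\mu_{ik}\ge0$ satisfy
\begin{equation}\label{eq:trimmed}
\sum_{i=1}^n\sum_{k\in I_i}\mu_{ik}w_{ik}=(z^K,\mathbf 1_n),
\qquad\sum_{i=1}^n\big(|I_i|-1\big)\le m+1 .
\end{equation}

\subsection{Final reconstruction}
The output of the method is the point $\bar x$ with blocks
\begin{equation}\label{eq:xbar}
\bar x_i=\sum_{k\in I_i}\mu_{ik}\,y_i^k,\qquad i=1,\dots,n.
\end{equation}
The next statement is~\cite[Theorem~3.2]{DA}, with $\sqrt2\,\DC$ in place of $2\DC$.

\begin{thm}[Main result]\label{thm:main}
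Let Assumption~\ref{ass} hold and let every $X_i$ be convex. Run Algorithm~\ref{alg:fw} for $K\ge1$ iterations with either rule in~\eqref{eq:steps}, and trim with Algorithm~\ref{alg:trim}. With probability one, the point~\eqref{eq:xbar} is defined, belongs to $X$, and satisfies
\begin{align*}
\sum_{i=1}^nf_i(\bar x_i)&\le v^*+\frac{\sqrt2\,\DC}{\sqrt{K+1}}+(m+1)\max_i\rho(f_i),\\
\Big\lVert\sum_{i=1}^nA_i\bar x_i-b\Big\rVert_+&\le\frac{\sqrt2\,\DC}{\sqrt{K+1}} .
\end{align*}
\end{thm}

\begin{proof}
We read the identity in~\eqref{eq:trimmed} from its last coordinates to its first. The last $n$ coordinates say that each $\bar x_i$ is a convex combination of points of $X_i$, so $\bar x\in X$.

The middle $m$ coordinates say that $A\bar x=z^K_{2:m+1}$, so $\norm{A\bar x-b}_+\le\norm{r^K}$.

For the cost bound we may assume that $\rho:=\max_i\rho(f_i)$ is finite. Then
\[
f_i(\bar x_i)\le\sum_{k\in I_i}\mu_{ik}f_i(y_i^k)+\big(|I_i|-1\big)\rho .
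\]
This is an equality if $|I_i|=1$, and it follows from the definition of $\rho(f_i)$ otherwise. Summing over $i$ and using~\eqref{eq:trimmed} gives
\[
f(\bar x)\le z_1^K+(m+1)\rho\le v^*+\norm{r^K}+(m+1)\rho .
\]
Proposition~\ref{prop:rate} bounds $\norm{r^K}$ and completes the proof.
\end{proof}

\begin{remark}
The duality statements that we avoided are now consequences. In the setting of Theorem~\ref{thm:main}, suppose that $\DC<\infty$ and let $K\to\infty$. By lower semicontinuity, any cluster point of the outputs $\bar x$ is feasible for~\eqref{eq:P} and costs at most $v^*+(m+1)\max_i\rho(f_i)$. This is the bound of Aubin and Ekeland. Likewise, since the $f_i^{**}$ are convex and lower semicontinuous, any cluster point $x$ of the averages $\sum_k\gamma_ky^k$ satisfies $Ax\le b$ and $\sum_if_i^{**}(x_i)\le v^*$. This is the point from which the proof in~\cite{DA} starts.
\end{remark}

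\appendix
\section{A technical lemma}\label{app}

The proof above covers every run of Algorithm~\ref{alg:fw}. It remains to see that a run exists, that is, that the contact points on lines~1 and~4 can be chosen. This follows by applying the next lemma to each $f_i$.

\begin{lem}\label{lem:contact}
Let $h$ be proper and lower semicontinuous with compact domain $Y$. For every $\alpha\ge0$ and every vector $c$, the function $\alpha h^{**}(x)+c^\top x$ has a minimizer $y$ over $\conv Y$ such that $y\in Y$ and $h(y)=h^{**}(y)$.
\end{lem}

\begin{proof}
For $t>0$, let $y_t$ minimize $th(x)+c^\top x$ over $Y$. The affine function $x\mapsto h(y_t)+c^\top(y_t-x)/t$ lies below $h$, and hence below $h^{**}$. Thus
\begin{equation}\label{eq:support}
th(y_t)+c^\top y_t\le th^{**}(x)+c^\top x\qquad\text{for all }x.
\end{equation}
If $\alpha>0$, take $t=\alpha$ and $y=y_\alpha$. Then~\eqref{eq:support} gives $h(y)=h^{**}(y)$ at $x=y$, and minimality at the other points.

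If $\alpha=0$, let $y\in Y$ be a limit of $y_t$ along a sequence $t\to0$. Since $h$ is bounded below, \eqref{eq:support} shows that $y$ minimizes $c^\top x$ over $Y$, and so over $\conv Y$. In particular $c^\top y\le c^\top y_t$, so~\eqref{eq:support} at $x=y$ gives $h(y_t)\le h^{**}(y)$. Lower semicontinuity yields $h(y)\le h^{**}(y)$.
\end{proof}

\begin{remark}
In~\cite{DA}, contact is obtained by asking that $(f_i^{**}(y_i),A_iy_i)$ be extreme among all such pairs. When several $y_i$ give the same pair, this must be read as selecting one with $f_i(y_i)=f_i^{**}(y_i)$, since the theorem fails otherwise. For example, take $m=1$, $A=0$, $b=1$ and $f_i(\xi)=\xi(1-\xi)$ on $[0,1]$. Every point is then a minimizer with an extreme image, $v^*=\DC=0$ and $\rho(f_i)=1/4$. With $K=1$ and $\eta_0=1$, the answers $y_i^1=1/2$ would give $f(\bar x)=n/4$, which exceeds the bound $1/2$ for $n\ge3$. This is why line~4 states the contact property directly.
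\end{remark}

\end{document}
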